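# DISTRIBUTION-FREE PRIVATE QUANTILE INFERENCE: THE PRICE OF TWO-SIDED COVERAGE AND A TEST-INVERSION MECHANISM

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, inverting the sign test gives a quantile interval that is valid for every distribution at no first-order cost in length. We show that central differential privacy destroys this property when $n\varepsilon_n\to\infty$ and $\varepsilon_n\sqrt n$ has a finite limit. Around any distribution with a positive Hölder density $f$ at the quantile, every distribution-free private interval with confidence $1-\alpha>1/2$ is strictly longer, in the local minimax sense, than an asymptotically valid private interval. The loss disappears when $\varepsilon_n\sqrt n\to\infty$.

We also give a pure-DP mechanism that inverts any monotone distribution-free test of bounded sensitivity. It has finite-sample coverage, uses the critical values of a single private test, and needs no public range. For quantiles, Hodges–Lehmann centers and Theil–Sen slopes under the corresponding density condition, its limiting mean half-length exceeds the single-test benchmark by one unit $1/(n\varepsilon_nf)$. For equal-tailed quantile intervals as $\alpha\to0$, half a unit is necessary, and the full unit is necessary if the midpoint is efficient. When privacy noise dominates, equal-tailed rules that see only the test statistic need at least $1-2\sqrt{\alpha/e}$ units at every level.

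## 1 Introduction

Drechsler et al. (2022) construct differentially private (DP) median intervals with finite-sample coverage and apply them to census incomes. Anonymous (2026) derive the local error law of the rank exponential mechanism and use it to calibrate asymptotic intervals. In several of their experiments, these are 57–79% shorter than a conservative implementation of the finite-sample intervals. We ask how much of such a difference is unavoidable.

Without privacy, none of it is. The order-statistic interval covers under every distribution, and its first-order length equals that of the normal interval computed with the true density. It is obtained by testing every candidate value of the quantile. Under privacy, all these tests must share one budget.

Existing results settle the problem for one test. Awan & Slavković (2018) find the most powerful private binomial test, and Awan & Vadhan (2023) extend it to other privacy notions. Couch et al. (2019) privatize rank tests. Intervals built from separately released endpoints (Drechsler et al., 2022; Sarathy & Vadhan, 2022) divide the budget and pay a logarithm of a range-to-resolution ratio. The Laplace one-step interval of Anonymous (2026) has the length that a single test suggests, but its coverage is asymptotic and requires a regular density. We take that length as the benchmark.

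Our main observation is that all the tests can be summarized by two numbers: the offset of the test statistic from a straight line, and its largest deviation from that line. Releasing both costs the same privacy as releasing the offset alone. Adding twice the positive part of the noisy deviation to each single-test critical value restores finite-sample coverage. At a regular distribution the true deviation is negligible, so this addition has mean one on the noise scale.

Some such addition is necessary. An interval attaining the benchmark must have asymptotically deterministic length. A distribution-free interval must lengthen when a gap opens around the quantile. A gap of the relevant size can be created by moving $O(1/\varepsilon_n)$ records, so a private interval must sometimes lengthen on regular data too.

Section 2 defines the problem, Section 3 gives the mechanism, Section 4 gives the lower bounds, and Section 5 concludes. The appendices contain further related work and all proofs.

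## 2 Quantiles and private test inversion

Datasets of size $n$ are adjacent when they differ in one record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. Pure DP means $\delta=0$.

Let $\theta$ be a real parameter, and let $R(y)$ be a statistic for testing $\theta=y$.

**Assumption 2.1.** *The function $R$ is nondecreasing. Replacing one record changes each $R(y)$ by at most one. There is a random variable $S$ of known law such that $R(\theta-)\le_{\rm st}S\le_{\rm st}R(\theta+)$ under every distribution in the model.*

Here $\le_{\rm st}$ is stochastic order. In our examples the records are i.i.d., $V$ is a symmetric function of $k$ records, and

$$R(y)=\frac nk\Big\{\binom nk^{-1}\sum_{i_1<\dots<i_k}\mathbf 1\{V(X_{i_1},\dots,X_{i_k})\le y\}-\tau\Big\}.\tag{1}$$

- **Quantiles.** Take $V=X_1$ and $\theta=q(F)=\inf\{x:F(x)\ge\tau\}$. Assumption 2.1 holds for every $F$, with $S=\mathrm{Bin}(n,\tau)-n\tau$.
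- **Hodges–Lehmann centers.** Take $V=(X_1+X_2)/2$ and $\tau=1/2$. The model contains all continuous laws symmetric about $\theta$.
- **Theil–Sen slopes.** Take $V$ to be the slope through two records, and $\tau=1/2$. The model is linear regression with slope $\theta$ and independent, continuously distributed covariate and error.

In the last two cases, $R(\theta)$ has a signed-rank or Kendall null law. In all three, $S/\sqrt n\rightsquigarrow N(0,\sigma^2)$, with $\sigma^2=\tau(1-\tau)$, $1/12$ and $1/36$, respectively.

The next condition is used only in statements about length.

**Assumption 2.2.** *Near $\theta$, the variable $V$ has a Hölder continuous density, with value $f>0$ at $\theta$. The budget satisfies $\varepsilon_n\le1$, $n\varepsilon_n\to\infty$, and $\sigma\varepsilon_n\sqrt n\to s\in[0,\infty]$.*

The cases $s=0$, $0<s<\infty$ and $s=\infty$ are the three regimes of Anonymous (2026). Throughout, $G$ is standard normal, $L$ and $L'$ have density $e^{-|x|}/2$, and all three are independent. For $s<\infty$, define

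$$Z=sG+L,\qquad \mathbb P(|Z|>c)=\alpha.$$

A single private test compares $\varepsilon_nR(y)+L$ with approximately $\pm c$. Since $R$ has slope $nf$, the benchmark half-length is $c/(n\varepsilon_nf)$. We call $1/(n\varepsilon_nf)$ one *unit*.

## 3 From one private test to an interval

**Algorithm 1** (Private test inversion)

**Require:** $R$, the law of $S$, a level $\alpha$, and budgets $\varepsilon_0+\varepsilon_1=\varepsilon$.

1. Run any $\varepsilon_0$-DP pilot that proposes a bounded open interval $I$ and a slope $\beta>0$. If it makes no proposal, return $\mathbb R$.
2. With $g(y)=\beta y-\varepsilon_1R(y)$, compute
$$m=\tfrac12\big(\sup_Ig+\inf_Ig\big),\qquad r=\tfrac12\big(\sup_Ig-\inf_Ig\big).$$
3. Release $\widetilde m=m+L$ and $\widetilde r=r+L'$.
4. Let $c_\pm$ be the upper $\alpha/2$ quantile of $\pm\varepsilon_1S+L$, with $S$ independent of $L$. Set
$$C^\pm=\beta^{-1}\big\{\widetilde m\pm(c_\pm+2\widetilde r_+)\big\},\qquad \widetilde r_+=\max(\widetilde r,0).$$
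5. Replace each $C^\pm$ that lies outside $I$ by $\pm\infty$. Return $C=[C^-,C^+]$.

The calibration rests on the following comparison.

**Lemma 3.1.** *For every $r\ge0$, $\;L+r-2(r+L')_+\le_{\rm st}L$.*

The deviation $r$ bounds the error of the linear approximation. The lemma says that this error, the noise and the correction together are stochastically no larger than the noise alone.

**Theorem 3.2** (Finite-sample coverage)**.** *Under Assumption 2.1, Algorithm 1 is pure $\varepsilon$-DP. For every $n$, every pilot and every distribution in the model,*

$$\mathbb P(C^+<\theta)\le\alpha/2,\qquad \mathbb P(C^->\theta)\le\alpha/2.\tag{2}$$

The level enters only after the release, so one release gives intervals at all levels.

For the length we use a specific pilot. Put

$$a=\max\{2,\log(n\varepsilon)\},\qquad b_n=\sqrt n+1/\varepsilon,\qquad \varepsilon_0=\varepsilon/a.$$

Draw $y_+$ and $y_-$ from the densities proportional to

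$$(1+y^2)^{-1}\exp\{-\varepsilon_0|R(y)\mp a^6b_n|/4\}.$$

Each draw is $\varepsilon_0/2$-DP (McSherry & Talwar, 2007). If $y_+>y_-$, propose

$$\beta=\frac{2\varepsilon_1a^6b_n}{y_+-y_-},\qquad I=\Big\{y:\Big|y-\frac{y_++y_-}2\Big|<\frac{y_+-y_-}{2a^3}\Big\}.$$

The powers of $a$ are chosen to keep the proof short and are not tuned for small samples.

For quantiles, also define the neighborhoods

$$\mathcal N_n(M)=\{F'\ll F:\ |dF'/dF-1|\le M/(n\varepsilon_n)\}.$$

**Theorem 3.3** (Limiting length)**.** *In each of the three examples, suppose Assumption 2.2 holds and use this pilot. If $s<\infty$, then*

$$n\varepsilon_nf\Big(\frac{C^++C^-}2-\theta,\ \frac{C^+-C^-}2\Big)\rightsquigarrow\big(sG+L,\ c+2L'_+\big).\tag{3}$$

*If $s=\infty$, then $\sqrt nf(C^+-C^-)/2\to_{\mathbb P}\sigma z_{1-\alpha/2}$, the nonprivate value. For quantiles, both statements hold along every sequence $F_n\in\mathcal N_n(M)$, with $\theta=q(F_n)$.*

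Since $\mathbb E(2L'_+)=1$, the limiting half-length in (3) has mean $c+1$. Deleting the term $2\widetilde r_+$ gives an interval of limiting half-length $c$ whose coverage tends to $1-\alpha$ along the same sequences.

A one-sided bound needs no correction. One releases only $\sup_Ig+L$, and the proof of Theorem 3.2 applies with the one-sided critical value. The obstruction in the next section comes from reporting both endpoints.

## 4 The price of distribution-free coverage

Consider quantiles, fix $F$ and $\varepsilon_n$ satisfying Assumption 2.2, and let $s<\infty$. A sequence of intervals $C_n$ is

- *distribution-free* if it covers the quantile with probability at least $1-\alpha$ under every distribution;
- *equal-tailed* if it satisfies (2) under every distribution;
- *efficiently centered* if its scaled midpoint error converges to $Z$ along every sequence in every $\mathcal N_n(M)$.

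Its local minimax half-length is

$$\Lambda=\sup_M\ \liminf_n\ \sup_{F'\in\mathcal N_n(M)}\mathbb E_{F'}\min\{n\varepsilon_nf|C_n|/2,\ M\}.$$

The truncation removes events of vanishing probability. By Theorem 3.3, the uncorrected interval has $\Lambda=c$. Algorithm 1 is equal-tailed and efficiently centered, with $\Lambda=c+1$.

**Theorem 4.1** (Distribution-free coverage has a positive price)**.** *Let $0<\alpha<1/2$ and $s<\infty$. There is $\gamma(\alpha,s)>0$ such that every distribution-free $(\varepsilon_n,\delta_n)$-DP interval with $\delta_n=o(\varepsilon_n)$ satisfies*

$$\Lambda\ge c+\gamma(\alpha,s).$$

*Moreover, $\liminf_{\alpha\to0}\gamma(\alpha,s)>0$.*

Together with Theorem 3.3, this shows that under Assumption 2.2, distribution-free coverage is free at first order exactly when $\varepsilon_n\sqrt n\to\infty$.

For equal-tailed intervals we can say how large the price is. Let $\Gamma$ be the infimum of $\Lambda-c$ over equal-tailed $\varepsilon_n$-DP intervals. Let $\Gamma_{\rm eff}$ be the infimum over those that are also efficiently centered.

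**Theorem 4.2** (Size of the price)**.** *For $s<\infty$, we have $\Gamma\le\Gamma_{\rm eff}\le1$. In addition:*

*(a) There are positive constants $k_\alpha,k'_\alpha$, depending only on $\alpha$, such that*

$$\frac{k_\alpha}{1+s}\le\Gamma\le\frac{k'_\alpha}{1+s}.$$

*(b) For fixed $F$, $\tau$ and $(\varepsilon_n)$,*

$$\liminf_{\alpha\to0}\Gamma\ge\tfrac12,\qquad \lim_{\alpha\to0}\Gamma_{\rm eff}=1.$$

Algorithm 1 sees the data only through $R$. Call a randomized map from nondecreasing functions to intervals a *generic rule* if it has two properties:

- its output probabilities are within a factor $e^\varepsilon$ on inputs at supremum distance at most one;
- it satisfies (2) for every random input and every $\theta$ with $R(\theta-)\le_{\rm st}S\le_{\rm st}R(\theta+)$.

Define $\Lambda_{\rm lin}$ like $\Lambda$, with $f=1$ and the supremum taken over the linear inputs $R(y)=S+n(y-\theta)$, $|\theta|\le M/(n\varepsilon_n)$.

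**Theorem 4.3** (Generic test inversion)**.** *If $\varepsilon_n\to0$, then for every $\alpha\in(0,1)$, every sequence of generic rules satisfies*

$$\Lambda_{\rm lin}\ge\log(1/\alpha)+1-2\sqrt{\alpha/e}.$$

When $s=0$, we have $c=\log(1/\alpha)$. Algorithm 1 is then within $2\sqrt{\alpha/e}$ units of the best generic rule.

| Procedure | Coverage | Limiting mean half-length | $\alpha=0.05$ |
|---|---|---|---|
| QExp-SC (Anonymous, 2026) | asymptotic | $2\log(1/\alpha)$ | 5.99 |
| Laplace one-step (Anonymous, 2026) | asymptotic | $\log(1/\alpha)$ | 3.00 |
| Algorithm 1 | finite-sample | $\log(1/\alpha)+1$ | 4.00 |
| Any generic rule, on linear inputs | finite-sample | $\ge\log(1/\alpha)+1-2\sqrt{\alpha/e}$ | $\ge3.72$ |

Table 1: Half-lengths in units $1/(n\varepsilon_nf)$ when $s=0$.

## 5 Concluding remarks

Inverting a monotone distribution-free test under pure privacy requires only the critical values of one test and a noisy correction. In the three examples, the correction has limiting mean one unit at regular distributions. For quantiles, a positive price is unavoidable whenever privacy noise matters at first order.

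Two questions remain. We do not determine $\Gamma$ exactly, and without the condition on the midpoint we only bound its high-confidence behavior between $1/2$ and $1$. Also, our length results are asymptotic. Small-sample length depends on the pilot, which Theorem 3.2 leaves free to optimize.

## A Further related work

Checking regularity privately goes back to propose–test–release (Dwork & Lei, 2009). The supremum and infimum in Algorithm 1 are envelopes in the spirit of private Lipschitz extensions (Blocki et al., 2013; Kasiviswanathan et al., 2013) and inverse sensitivity (Asi & Duchi, 2020). Humphries et al. (2026) give intervals for the privacy error of a released median, and Pandey et al. (2026) obtain private confidence regions by resampling.

Requiring coverage on a large model and short length on a small one is the adaptation problem of Cai & Low (2004). Here the obstruction to adaptation is created by privacy.

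Three tools below are not new. Lemma B.1 is the Hunt–Stein averaging argument (Lehmann & Romano, 2005). Lemma B.2 is a continuous, equivariant form of the optimality of geometric noise (Ghosh et al., 2012). Lemma B.3 is a limiting form of the theorem of Awan & Slavković (2018). We prove the versions we need.

## B Proofs

We write $\varepsilon$ for $\varepsilon_n$.

### B.1 Privacy and finite-sample coverage

*Proof of Lemma 3.1.* Let $J=r-2(r+L')_+$. Splitting according to whether $r+L'$ lies below $0$, in $[0,r]$, or above $r$ gives

$$\mathbb Ee^J=\tfrac12+\tfrac12(1-e^{-r})+\tfrac16e^{-r}\le1.$$

The bound $\mathbb P(L>x)\le e^{-x}/2$ holds for all real $x$. Hence, for $t\ge0$,

$$\mathbb P(L+J>t)\le e^{-t}/2=\mathbb P(L>t).$$

For $t<0$, shifting the Laplace density gives

$$\mathbb P(L+J\le t)\ge e^t\,\mathbb P(L+J\le0)\ge e^t/2=\mathbb P(L\le t).\qquad\square$$

*Proof of Theorem 3.2.* Fix the pilot output. Replacing a record changes $\sup_Ig$ and $\inf_Ig$ by amounts $u,v\in[-\varepsilon_1,\varepsilon_1]$. The pair $(m,r)$ therefore moves in $\ell_1$ norm by

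$$\tfrac12|u+v|+\tfrac12|u-v|=\max(|u|,|v|)\le\varepsilon_1.$$

The Laplace mechanism and composition give $\varepsilon$-DP.

Suppose $C^+<\theta$. Then $C^+\in I$, and since $I$ is open there is $y\in I$ with $C^+<y<\theta$. Thus

$$\widetilde m+c_++2\widetilde r_+<\beta y\le m+r+\varepsilon_1R(y)\le m+r+\varepsilon_1R(\theta-).$$

Rearranging gives

$$-L+r-2(r+L')_+>c_+-\varepsilon_1R(\theta-).$$

Condition on the data and the pilot, and apply Lemma 3.1. This yields

$$\mathbb P(C^+<\theta)\le\mathbb P\{L+\varepsilon_1R(\theta-)>c_+\}\le\mathbb P(L+\varepsilon_1S>c_+)=\alpha/2.$$

The lower endpoint is symmetric. $\square$

### B.2 Limiting length

*Proof of Theorem 3.3.* Put $\rho=b_n/n$. For large $n$, we have $1/(n\varepsilon)\le\rho\le2(n\varepsilon)^{-1/2}$. Hence $a^j\rho^\eta\to0$ for all $j,\eta>0$.

*Step 1: local linearity.* For every fixed $A$,

$$\sup_{|y-\theta|\le Aa^6\rho}|R(y)-R(\theta)-nf(y-\theta)|=o_{\mathbb P}(b_n).\tag{4}$$

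To see this, take a grid of mesh $\rho/a$, which has $O(a^7)$ points. Let $\eta$ be the Hölder exponent. At a grid point, the expression inside the absolute value has mean $O\{n(a^6\rho)^{1+\eta}\}=o(b_n)$.

The variance of a U-statistic of order $k$ is at most $k/n$ times that of its kernel (Hoeffding, 1948). The variance here is therefore $O(na^6\rho)=O(b_n^2a^6\rho)$. Since $a^{13}\rho\to0$, Chebyshev's inequality and a union bound prove (4) on the grid. Monotonicity extends it between grid points with error $O(b_n/a)$.

*Step 2: the pilot.* We have $R(\theta)=O_{\mathbb P}(b_n)$. By (4), with probability tending to one, each set $\{y:|R(y)\mp a^6b_n|\le b_n\}$ has Cauchy measure at least a constant times $\rho$. Comparing the weight of this set with the remaining weight gives

$$|R(y_\pm)\mp a^6b_n|\le b_n+\frac4{\varepsilon_0}\{\log(1/\rho)+O_{\mathbb P}(1)\}=O_{\mathbb P}(a^2b_n).$$

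Monotonicity and (4) now give $y_\pm=\theta+\{\pm a^6+O_{\mathbb P}(a^2)\}\rho/f$. Hence

$$\beta=n\varepsilon_1f\{1+O_{\mathbb P}(a^{-4})\}.$$

The interval $I$ has center $\theta+O_{\mathbb P}(a^2\rho)$ and radius $\{1+o_{\mathbb P}(1)\}a^3\rho/f$.

*Step 3: the release.* Uniformly on $I$, these estimates give

$$g(y)=\beta\theta-\varepsilon_1R(\theta)+o_{\mathbb P}(1+\varepsilon\sqrt n).$$

So $m$ has the same expansion, and $r=o_{\mathbb P}(1+\varepsilon\sqrt n)$. Both endpoints are $\theta+O_{\mathbb P}(\rho)$, so they lie in $I$ with probability tending to one.

If $s<\infty$, then $\varepsilon_1R(\theta)\rightsquigarrow sG$ and $c_\pm\to c$, which gives (3). If $s=\infty$, then $c_\pm/(\varepsilon\sqrt n)\to\sigma z_{1-\alpha/2}$ and $\widetilde r$ is negligible.

For $F_n\in\mathcal N_n(M)$, the quantile moves by $O(\rho)$ and the density changes by a factor $1+O(\rho)$. This adds $O(na^6\rho^2)=o(b_n)$ to the mean in Step 1 and leaves the other estimates unchanged. $\square$

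### B.3 Private kernels

Let $s<\infty$. Write $p$ and $\Psi$ for the density and distribution function of $Z$, and put $T(u)=\mathbb P(|Z|>u)$. The density $p$ is symmetric, log-concave and strictly decreasing on $(0,\infty)$. Also,

$$e^{-u}\le T(u)\le e^{s^2/2-u}\quad(u\ge0),\qquad \lim_{u\to\infty}e^up(u)=\tfrac12e^{s^2/2}.\tag{5}$$

Let $\Omega$ be the compact space of pairs $-\infty\le C^-\le C^+\le\infty$. Write $Y$ for the midpoint and $H$ for the half-length. At the two corners $C^-=C^+=\pm\infty$, set $Y=\pm\infty$ and $H=0$. Then $H$ is lower semicontinuous.

We use probability kernels $K(\cdot\mid m,r)$, indexed by $m\in\mathbb R$ and $r\ge0$, that satisfy

$$K(A\mid m,r)\le e^{\|(m-m',\,r-r')\|}K(A\mid m',r')\tag{6}$$

for a norm with $\|(m,0)\|=|m|$. A kernel is *equivariant at $r$* if $K(A+m\mid m,r)=K(A\mid0,r)$ for all $m$ and $A$. Write

$$\bar K(\cdot\mid t,r)=\mathbb EK(\cdot\mid t+sG,r).$$

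**Lemma B.1.** *Consider kernels on a compact metric space with a continuous translation action. Suppose that $K_j$ satisfies (6) up to an additive $o(1)$, uniformly in $A$ and locally uniformly in the indices. Then a subsequence converges weakly, at every index, to a kernel satisfying (6).*

*If $K$ satisfies (6), every such limit of $(2j)^{-1}\int_{-j}^jK(A+\xi\mid m+\xi,r)\,d\xi$ is equivariant at all $r$.*

*Proof.* Choose a subsequence that converges at all rational indices. Asymptotic equicontinuity in total variation extends the convergence to all indices. Inequality (6) passes to the limit for nonnegative continuous functions, and hence for sets. Finally, shifting the range of integration by $m$ changes the average by at most $|m|/j$. $\square$

**Lemma B.2.** *Suppose $K$ satisfies (6), is equivariant at $r$, and has $H<\infty$ almost surely. Under $K(\cdot\mid0,r)$, almost surely for all $u\ge0$,*

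$$\mathbb P(|Y+sG|>u\mid H)\ge T(u).$$

*Proof.* Translation preserves $H$. For rational $t\ge0$, (6) therefore gives

$$\mathbb P(Y>t\mid H)\ge e^{-t}\,\mathbb P(Y>0\mid H),\qquad \mathbb P(Y\le-t\mid H)\ge e^{-t}\,\mathbb P(Y\le0\mid H).$$

Thus $|Y|\ge_{\rm st}|L|$ conditionally on $H$. The probability $\mathbb P(|y+sG|>u)$ is nondecreasing in $|y|$. $\square$

**Lemma B.3.** *Suppose $K$ satisfies (6) and $\bar K(A\mid t_0,r)\le\Psi(-b)$. Then $\bar K(A\mid t,r)\le\Psi(|t-t_0|-b)$ for all $t$.*

*Proof.* By symmetry, take $t<t_0$. Let $\phi(x)=K(A\mid x,r)$, and let $\Psi_0$ be the Laplace distribution function. If $\phi$ takes the value $0$ or $1$, it is constant and the claim is immediate. Otherwise (6) gives $|\phi'|\le\min(\phi,1-\phi)$ almost everywhere, so $\Psi_0^{-1}\circ\phi$ is 1-Lipschitz.

Put $\Delta(x)=\phi(x)-\Psi_0(t_0-b-x)$. Its sign is that of a nondecreasing function, and $\mathbb E\Delta(t_0+sG)\le0$. We must show that $\mathbb E\Delta(t+sG)\le0$.

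This is clear if $s=0$ or if $\Delta$ does not change sign. Otherwise let the sign change at $x_0$. The likelihood ratio $\ell$ of $N(t,s^2)$ to $N(t_0,s^2)$ is decreasing, so $\Delta\ell\le\ell(x_0)\Delta$. Integrate against $N(t_0,s^2)$. $\square$

### B.4 A limit experiment with a gap

**Proposition B.4.** *Suppose that $C_n$ is distribution-free and $(\varepsilon,\delta)$-DP, with $\delta=o(\varepsilon)$ and $\Lambda<\infty$. Then there is a kernel $K$ on $\Omega$ with the following properties.*

*(i) It satisfies (6) for the norm $\|(m,r)\|=\max(|m|+|r|,\,2|r|)$.*

*(ii) It is equivariant at $r=0$, and $\mathbb EH\le\Lambda$ under $K(\cdot\mid0,0)$.*

*(iii) For $t\ne0$, under $\bar K(\cdot\mid t,r)$, the interval misses $t+r\operatorname{sign}t$ with probability at most $\alpha$. If $C_n$ is equal-tailed, each side has error at most $\alpha/2$.*

*(iv) If $C_n$ is efficiently centered, then $Y$ is standard Laplace under $K(\cdot\mid0,0)$.*

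*Proof.* By permuting the records at random, we may assume that the mechanism depends only on their multiset. Put $\lambda=n\varepsilon$ and $w=\lambda^{-1/2}$, and note that $\varepsilon\to0$.

We generate records in $(0,1)$ and pass them to the mechanism through $F^{-1}$. Locally uniformly in $y$,

$$\lambda f\{F^{-1}(\tau+y/\lambda)-q(F)\}\to y.$$

*Step 1: populations.* Let $\mu_-$ and $\mu_+$ be uniform on $(0,\tau-w)$ and $(\tau+w,1)$. Let $P_x$ have density one on $[\tau-w,\tau+w]$, put weight $\tau-w-x/\lambda$ on $\mu_-$, and put the remaining weight on $\mu_+$. Its quantile is $\tau+x/\lambda$. For $|x|\le j$ and large $n$, its image under $F^{-1}$ lies in $\mathcal N_n(M_j)$, where $M_j=2j/\min(\tau,1-\tau)$.

Obtain $P_{\xi,t,r}$ from $P_{\xi+t-r}$ by moving all the mass of the gap

$$\big(\tau+(\xi-r)/\lambda,\ \tau+(\xi+r)/\lambda\big]$$

to $\mu_+$. For $t\ne0$, the quantile of $P_{\xi,t,r}$ is $\tau+(\xi+t+r\operatorname{sign}t)/\lambda$.

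*Step 2: datasets.* Draw $N\sim\mathrm{Bin}(n,2w)$ middle records uniformly from $[\tau-w,\tau+w]$. Also draw two infinite i.i.d. sequences from $\mu_-$ and $\mu_+$. The dataset indexed by $(\xi,m,r)$ consists of

- the middle records outside the gap;
- the first $\big\lfloor(n-N)\frac{\tau-w}{1-2w}-\frac{\xi+m-r}\varepsilon\big\rfloor$ draws from $\mu_-$, with this number clipped to $[0,n-N]$;
- enough initial draws from $\mu_+$ to make $n$ records.

For bounded indices, clipping has vanishing probability. Let $K_{n,\xi}(\cdot\mid m,r)$ be the law of $\lambda f\{C_n-q(F)\}-\xi$ on this dataset.

Change $(m,r)$ by $(u,v)$. The three counts change in absolute value by $2|v|/\varepsilon$, $|u-v|/\varepsilon$ and $|u+v|/\varepsilon$, up to $o_{\mathbb P}(1/\varepsilon)$. The number of replaced records is half their sum, namely $\{\|(u,v)\|+o_{\mathbb P}(1)\}/\varepsilon$.

Replacing $d$ records costs a factor $e^{d\varepsilon}$ and an additive term at most $de^{d\varepsilon}\delta$. Hence $K_{n,\xi}$ satisfies (6) up to $o(1)$, uniformly for bounded indices.

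*Step 3: sampling.* An i.i.d. sample from $P_{\xi,t,r}$ has the same construction, except that the number of $\mu_-$ records is binomial given the middle records. Its parameters are $n-N$ and

$$\frac{\tau-w-(\xi+t-r)/\lambda}{1-2w}.$$

By the central limit theorem and conditional quantile coupling, this sample can be coupled with the dataset indexed by $(\xi,t+sG,r)$ so that they differ in $o_{\mathbb P}(1/\varepsilon)$ records. Here $G$ is independent of the variables in Step 2. The rescaled output law under $P_{\xi,t,r}$ is therefore within $o(1)$ of $\bar K_{n,\xi}(\cdot\mid t,r)$ in total variation, uniformly for bounded $\xi$.

*Step 4: averaging.* Average $K_{n,\xi}$ over $|\xi|\le j$. Apply Lemma B.1 along a sequence of $n$ attaining the lower limit in the definition of $\Lambda$ for $M_j$. Then apply it again as $j\to\infty$. This gives (i).

At $r=0$ the dataset depends only on $\xi+m$, so the averaging makes the limit equivariant there. Lower semicontinuity of $\min(H,M)$, followed by $M\to\infty$, gives (ii).

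Missing a point by more than $\eta$ on a given side is an open event. The portmanteau theorem and $\eta\downarrow0$ give (iii).

In case (iv), midpoints are tight and $Y+sG$ has the law of $Z$ in the limit. Dividing characteristic functions shows that $Y$ is Laplace. $\square$

We record two consequences. First, Lemma B.2 and (iii) at $r=0$ give $\mathbb ET(H)\le\alpha=T(c)$. Define, for $u\ge0$,

$$B(u)=u-c+\frac{T(u)-T(c)}{2p(c)}=\int_c^u\Big\{1-\frac{p(t)}{p(c)}\Big\}dt.$$

This function is convex and is positive except at $u=c$. Under $K(\cdot\mid0,0)$,

$$\Lambda-c\ge\mathbb EB(H).\tag{7}$$

Thus any randomness in the length increases its mean.

Second, let $b=c$ in the equal-tailed case. Otherwise define $b$ by $\Psi(-b)=\alpha$. Apply (iii) at $t_0=\pm(y-r)$, and then Lemma B.3. This gives

$$\begin{aligned}\bar K(C^+<y\mid t,r)&\le\Psi(y-r-t-b)&&\text{if }y-r>\max(t,0),\\ \bar K(C^->-y\mid t,r)&\le\Psi(y-r+t-b)&&\text{if }y-r>\max(-t,0).\end{aligned}\tag{8}$$

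### B.5 Positivity and order of the price

*Proof of Theorem 4.1.* We may assume $\Lambda<\infty$. Take $b$ with $\Psi(-b)=\alpha$, so that $0<b<c$. Put

$$u=\min(1,b/2),\qquad y=c+1,\qquad r=y-b+u.$$

By (8), $\bar K(H\ge c+1\mid0,r)\ge1-T(u)$. By (6) and equivariance, the same event has probability at least $e^{-2r}\{1-T(u)\}$ under $K(\cdot\mid0,0)$. Hence (7) proves the bound with

$$\gamma(\alpha,s)=B(c+1)\,e^{-2r}\{1-T(u)\}>0.$$

As $\alpha\to0$, (5) gives $c-b\to\log2$ and $B(c+1)\to1/e$, while $u=1$ eventually. So $\gamma$ has a positive limit. $\square$

*Proof of Theorem 4.2(a).* Theorems 3.2 and 3.3 give $\Gamma\le\Gamma_{\rm eff}\le1$.

*Lower bound.* Put $r=\min\{1/2,\frac14\log(1/\alpha)\}$. By (5), $r\le c/4$. For $|v|<c-r$, (8) gives

$$\bar K\big([v-c,v+c]\subseteq C\mid0,r\big)\ge\Psi(v+r)-\Psi(v-r).$$

The set of $v$ satisfying this inclusion has length $2(H-c)_+$. Integrating over $v$ shows that, under $\bar K(\cdot\mid0,r)$,

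$$\mathbb E(H-c)_+\ge r\,\mathbb P(|Z|<c-2r)\ge r(1-\alpha)/2.$$

Under $K(\cdot\mid0,0)$, this expectation is therefore at least $u_\alpha=r(1-\alpha)/(2e)$. Jensen's inequality and (7) give $\Gamma\ge B(c+u_\alpha)$.

This bound is positive and continuous in $s$. As $s\to\infty$, we have $c/s\to z_{1-\alpha/2}$, and differentiating the Gaussian convolution gives $-sp'(c+t)/p(c)\to z_{1-\alpha/2}$ uniformly for bounded $t$. Thus $sB(c+u_\alpha)\to z_{1-\alpha/2}u_\alpha^2/2>0$.

*Upper bound.* It remains to treat large $s$. In Algorithm 1, replace $c_\pm+2\widetilde r_+$ by $c'_\pm+\widetilde r$, where $c'_\pm$ is the upper $\alpha/2$ quantile of $\pm\varepsilon_1S+L+L'$. If the endpoints cross, replace both by their midpoint before Step 5.

In the proof of Theorem 3.2 the term $r$ now cancels, so (2) holds. The proof of Theorem 3.3 gives

$$\Lambda=\mathbb E(c'+L')_+=c'+e^{-c'}/2,$$

where $c'\ge sz_{1-\alpha/2}$ is the upper $\alpha/2$ quantile of $Z+L'$.

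Put $h=2p(c)/\alpha\le1/(\alpha s)$. Log-concavity gives $\mathbb P(Z>c+t)\le(\alpha/2)e^{-ht}$ for all real $t$. If $h\le1/2$, then

$$\mathbb P(Z+L'>c+2h)\le\frac\alpha2\cdot\frac{e^{-2h^2}}{1-h^2}\le\frac\alpha2.$$

Hence $c'-c\le2/(\alpha s)$, which completes the proof. $\square$

### B.6 The high-confidence constant

*Proof of Theorem 4.2(b).* Take levels $\alpha_j\to0$ and equal-tailed procedures with $\Lambda_j-c_j\to\gamma_*<\infty$. Let $K_j$ be their kernels from Proposition B.4, and put $D=H-c_j$. We show that $\gamma_*\ge1/2$, and that $\gamma_*\ge1$ under efficient centering.

*Step 1: an equivariant limit.* Under $K_j(\cdot\mid0,0)$, the inequality $\mathbb ET(H)\le T(c_j)$ and (5) give

$$\mathbb P(D\le-u)\le e^{s^2/2-u}\qquad(u\ge0).$$

The negative parts of $D$ are therefore uniformly integrable. Since $\mathbb ED$ is bounded above, $D$ is tight. By (8), $Y+D$ is bounded below in probability and $Y-D$ is bounded above. Hence $Y$ is tight.

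Apply Lemma B.1 to the laws of $(Y,D)$ on $[-\infty,\infty]^2$. The limit is supported on $\mathbb R^2$ at every index, by (6). Because $c_j\to\infty$, the restrictions in (8) disappear in these coordinates. The resulting family of inequalities is translation invariant, so it survives the averaging in Lemma B.1. That averaging leaves the kernel at $r=0$ unchanged.

We obtain a kernel satisfying (6) and equivariant at every $r$. Its laws $\mathbb P_r$ at $m=0$ satisfy $\mathbb E_0D\le\gamma_*$ and, for all real $y$,

$$\mathbb P_r(Y+sG+D<r-y)\le\Psi(-y),\qquad \mathbb P_r(Y+sG-D>y-r)\le\Psi(-y).\tag{9}$$

*Step 2: tail coefficients.* Let $\nu$ be the law of $D$ under $\mathbb P_0$. By (6), each $\mathbb P_r$ is equivalent to every translate of $\mathbb P_0$. It therefore has a density $p_r(z\mid D)$ with respect to Lebesgue measure times $\nu$. Mollifying in $(z,r)$ and passing to the limit gives a version whose logarithm is 1-Lipschitz in $(z,r)$ for the norm in Proposition B.4.

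Define the functions of $D$

$$M_r=\int p_r(z\mid D)\,dz,\qquad A_r^\pm=\lim_{z\to\infty}e^zp_r(\pm z\mid D),\qquad A_r=A_r^++A_r^-.$$

The limits are increasing, so $M_r\le A_r$. Also $M_0=1$, $\mathbb E_0M_r=1$ and $M_r\le e^{2r}$.

Since $\|(t,t)\|=2t$, we have $p_{r+t}(z\pm t\mid D)\ge e^{-2t}p_r(z\mid D)$. Thus $e^rA_r$ is nondecreasing in $r$. Write its limit as $e^W$, so that $W\ge0$.

Multiply each inequality in (9) by $e^y$ and let $y\to\infty$. Monotone convergence and (5) give

$$e^{s^2/2}\,\mathbb E_0[A_r^\pm e^{r-D}]\le\tfrac12e^{s^2/2}.$$

Add the two bounds and let $r\to\infty$ to obtain $\mathbb E_0e^{W-D}\le1$. Since $x\le e^x-1$,

$$\mathbb E_0W\le\mathbb E_0D\le\gamma_*.\tag{10}$$

*Step 3: normalization.* We have shown that $M_r\le\min(e^{2r},e^{W-r})$. Hence

$$\int_0^\infty3e^{-2r}M_r\,dr\le W+1.$$

The left side has mean $3/2$. By (10), $\gamma_*\ge1/2$.

Under efficient centering, $Y$ is Laplace under $\mathbb P_0$. The inequality $p_0(z\mid D)\ge e^{-|z|}p_0(0\mid D)$ then becomes an equality after averaging over $D$. So $p_0(z\mid D)=e^{-|z|}/2$ almost surely, and

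$$p_r(z\mid D)\le e^{2r}\min_\pm p_0(z\pm r\mid D)=e^rp_0(z\mid D).$$

Now $M_r\le\min(e^r,e^{W-r})$, which gives

$$\int_0^\infty2e^{-r}M_r\,dr\le W+1.$$

The left side has mean $2$, so $\gamma_*\ge1$. $\square$

### B.7 Generic rules

*Proof of Theorem 4.3.* Assume $\Lambda_{\rm lin}<\infty$. Give the rule the nondecreasing input

$$R_{m,r}(y)=S+\varepsilon^{-1}\{(n\varepsilon y-m-r)_+-(m-r-n\varepsilon y)_+\}.$$

It equals $S$ at both points $(m\pm r)/(n\varepsilon)$, so (2) holds at both. It is linear when $r=0$. Moreover,

$$\|R_{m,r}-R_{m',r'}\|_\infty\le(|m-m'|+|r-r'|)/\varepsilon.$$

Interpolate between inputs in steps of supremum norm at most one. This shows that the laws of $n\varepsilon C$ satisfy (6) for the $\ell_1$ norm, up to $o(1)$.

Take a limit and average as in Lemma B.1. The resulting kernel is equivariant at every $r$. Its laws $\mathbb P_r$ at $m=0$ satisfy

$$\mathbb E_0H\le\Lambda_{\rm lin},\qquad \mathbb P_r(C^+<r)+\mathbb P_r(C^->-r)\le\alpha.$$

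Let $M_r$ be the density of the law of $H$ under $\mathbb P_r$ with respect to its law under $\mathbb P_0$. Choose versions for rational $r$ and extend them so that $\log M_r$ is 1-Lipschitz in $r$.

If $H<r$, at least one of the two errors occurs. If $H\ge r$, one occurs whenever $|Y|>H-r$. Lemma B.2 with $s=0$ therefore gives

$$\mathbb E_0\big[M_r\min(1,e^{r-H})\big]\le\alpha\qquad(r\ge0).\tag{11}$$

Put

$$c_0=\log(1/\alpha),\quad D=H-c_0,\quad r_0=\frac{c_0+1}2,\quad u=\frac{c_0-1}2,\quad W=r_0+\log M_{r_0}.$$

At $r=r_0$, (11) reads $\mathbb E_0e^{W-\max(D,-u)}\le1$. Hence $\mathbb E_0\max(D,-u)\ge\mathbb E_0W$.

At $r=0$, (11) reads $\mathbb E_0e^{-D}\le1$. Since $x_+\le e^{x-1}$, it follows that $\mathbb E_0(-u-D)_+\le e^{-u-1}$. Together these give

$$\mathbb E_0D\ge\mathbb E_0W-e^{-u-1}.$$

Finally, $0\le W\le2r_0$, and $M_r\le\min(e^r,e^{W-r})$ for $0\le r\le r_0$. Thus

$$\int_0^{r_0}2e^{-r}M_r\,dr+e^{-r_0}M_{r_0}\le W+1.$$

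The left side has mean $2-e^{-r_0}$, so $\mathbb E_0W\ge1-e^{-r_0}$. We conclude that

$$\Lambda_{\rm lin}-c_0\ge1-e^{-r_0}-e^{-u-1}=1-2\sqrt{\alpha/e}.\qquad\square$$
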